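\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{On the Contractivity of Stochastic Interpolation Flow\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniels showed that the stochastic interpolation flow from a Gaussian to a strongly log-concave target obeys Caffarelli's Lipschitz bound in the Euclidean norm. We prove that the same sharp bound holds in every norm in which the gradient flow of the target potential contracts. This follows from an exact subordination formula for the Jacobian of the flow map. The formula also gives sharp bounds on each entry of the Jacobian, and determines the order of every entry for gradient lattice fields whose convexity constant vanishes with the volume. In weighted sup norms we obtain Caffarelli's constant for non-Gaussian product bases as well. Finally, we show that optimal transport has no such property: in every dimension $d\ge4$ there are a norm and a target for which the flow map is $1$-Lipschitz, while the Lipschitz constant of the optimal map is at least $e^{cd}$.
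\end{abstract}

\section{Introduction}

Many generative models turn a random seed into a sample by solving a differential equation. Diffusion models \cite{Song} are of this kind, and so is \emph{stochastic interpolation}, also called flow matching or rectified flow \cite{AV,Lipman,Liu}. The solution map sends the law of the seed to the law of the data. Its Jacobian records how each coordinate of the sample responds to each coordinate of the seed, and this matrix is the subject of the present paper.

\begin{definition}[Isotropic linear interpolant, \cite{ABV,Daniels}]\label{def:si}
A \emph{schedule} is a pair $\alpha,\beta\in C^2([0,1])$, positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. For independent $X_0\sim\mu_0$ and $X_1\sim\mu_1$ in $\R^d$, the \emph{velocity} and the \emph{flow} are given for $t<1$ by
\[
v_t(x)=\E[\dot\alpha_tX_0+\dot\beta_tX_1\mid\alpha_tX_0+\beta_tX_1=x],
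\qquad \partial_tf_t=v_t\circ f_t,\qquad f_0=\mathrm{id},
\]
and $f_1=\lim_{t\uparrow1}f_t$.
\end{definition}

In all the settings below the flow exists and $(f_1)_\#\mu_0=\mu_1$ (Lemma~\ref{lem:flow}). We write $\gamma_d=\cN(0,I_d)$, $|\cdot|$ for the Euclidean norm, and $f^{(i)}$ for the $i$-th component of a map. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\R^d$ and the operator norm it induces. A density $e^{-V}$ is \emph{$\kappa$-log-concave} if $\nabla^2V\succcurlyeq\kappa I_d$, and \emph{strongly log-concave} if this holds for some $\kappa>0$.

The usual benchmark for $f_1$ is the optimal transport map for the quadratic cost. In the Euclidean norm, the two maps satisfy the same estimate.

\begin{proposition}[Caffarelli \cite{Caffarelli}]\label{prop:caff}
The optimal transport map from $\gamma_d$ to a $\kappa$-log-concave density, $\kappa>0$, is $\kappa^{-1/2}$-Lipschitz for $|\cdot|$.
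\end{proposition}

\begin{proposition}[Daniels \cite{Daniels}]\label{prop:dan}
If $\mu_0=\gamma_d$ and $\mu_1$ is $\kappa$-log-concave, $\kappa>0$, then $f_t$ is $\sqrt{\alpha_t^2+\beta_t^2/\kappa}$-Lipschitz for $|\cdot|$.
\end{proposition}

These constants are attained, but they say little about individual coordinates. They allow a perturbation of size $\delta$ in each coordinate of the seed to move one coordinate of the sample by $\delta\sqrt{d/\kappa}$. They also give no decay of influence with distance when the coordinates are sites of a lattice. To go further we use the following form of strong convexity, which makes sense in any norm.

\begin{definition}[Accretivity]\label{def:acc}
The \emph{logarithmic norm} $\Lambda(A)$ of a matrix is the least $c\in\R$ such that $\|e^{sA}\|\le e^{cs}$ for all $s\ge0$. A potential $V\in C^2(\R^d)$ is \emph{$\kappa$-accretive} for $\|\cdot\|$ if $\Lambda(-\nabla^2V(y))\le-\kappa$ for all $y$.
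\end{definition}

Equivalently, the gradient flow $\dot y=-\nabla V(y)$ contracts $\|\cdot\|$ at rate $\kappa$; see \cite{Soderlind} for the basic properties of $\Lambda$. Accretivity in any norm implies $\nabla^2V\succcurlyeq\kappa I_d$, and in the Euclidean norm it is exactly this condition. For the \emph{weighted sup norm} $\|x\|_w=\max_i|x_i|/w_i$, with all $w_i>0$, it is diagonal dominance:
\begin{equation}\label{eq:dom}
\partial_{ii}V-\sum_{j\ne i}\frac{w_j}{w_i}\,|\partial_{ij}V|\ \ge\ \kappa\qquad\text{for every }i.
\end{equation}

Our main result is stated in terms of two further objects. Given the target $\mu_1=e^{-V_1}$, let
\[
\cC_s=\overline{\operatorname{conv}}\Big\{e^{-r_1\nabla^2V_1(y_1)}\cdots e^{-r_n\nabla^2V_1(y_n)}:\ n\ge1,\ y_i\in\R^d,\ r_i\ge0,\ \textstyle\sum_ir_i=s\Big\}.
\]
Given the schedule, let $\nu_t$ be the positive measure on $[0,\infty)$ with
\begin{equation}\label{eq:nu}
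\int e^{-\theta s}\,\nu_t(ds)=\sqrt{\alpha_t^2+\beta_t^2/\theta}\qquad(\theta>0).
\end{equation}
It is written explicitly in \eqref{eq:nuexp}. In particular, $\nu_1(ds)=ds/\sqrt{\pi s}$.

\begin{theorem}\label{thm:main}
Let $\mu_0=\gamma_d$, and let $\mu_1=e^{-V_1}$ be strongly log-concave with $V_1\in C^2(\R^d)$. Fix any schedule, any norm $\|\cdot\|$, and $\kappa>0$.
\begin{enumerate}
\item For each $t\in[0,1]$ the map $f_t$ is $C^1$, and for each $x$ there is a measurable family of matrices $M_s\in\cC_s$ such that
\begin{equation}\label{eq:sub}
Df_t(x)=\int_{[0,\infty)}M_s\,\nu_t(ds).
\end{equation}
\item The potential $V_1$ is $\kappa$-accretive for $\|\cdot\|$ if and only if
\[
\Lambda(Dv_t(x))\le\frac{\kappa\alpha_t\dot\alpha_t+\beta_t\dot\beta_t}{\kappa\alpha_t^2+\beta_t^2}
\]
for all $x$ and all $t<1$ at which $\frac d{dt}(\beta_t/\alpha_t)\ge0$.
\item If $V_1$ is $\kappa$-accretive for $\|\cdot\|$, then for all $t\in[0,1]$ and all $x$,
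\[
\|Df_t(x)\|\le\sqrt{\alpha_t^2+\beta_t^2/\kappa}.
\]
\end{enumerate}
\end{theorem}

The Euclidean cases of Parts 2 and 3 contain the velocity and flow bounds of \cite{Daniels}. Part 3 is an equality, in every norm, for $\mu_1=\cN(0,\kappa^{-1}I_d)$. The flow does not depend on the norm, so one map satisfies all of these bounds at once. For example, if \eqref{eq:dom} holds with $w_i\equiv1$, then by symmetry of the Hessian and the Riesz--Thorin theorem $V_1$ is $\kappa$-accretive for every $\ell^p$. Thus $f_1$ is $\kappa^{-1/2}$-Lipschitz on $\ell^p$ for all $1\le p\le\infty$.

Part 1 has the same hypotheses as Proposition~\ref{prop:dan}. At $t=1$ it is a noncommutative version of the identity $K^{-1/2}=\int_0^\infty e^{-sK}\,ds/\sqrt{\pi s}$, which describes the Gaussian target $\cN(0,K^{-1})$. It therefore allows us to compare with a Gaussian entry by entry.

\begin{corollary}\label{cor:entry}
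In the setting of Theorem~\ref{thm:main}, let $K$ be a symmetric positive definite matrix such that $\partial_{ii}V_1\ge K_{ii}$ and $|\partial_{ij}V_1|\le-K_{ij}$ for $i\ne j$. Then
\[
|\partial_jf_t^{(i)}(x)|\le\big[(\alpha_t^2I_d+\beta_t^2K^{-1})^{1/2}\big]_{ij}\qquad\text{for all }i,j,t,x,
\]
with equality when $\mu_1=\cN(0,K^{-1})$. Separately, if $\partial_{ij}V_1\le0$ for all $i\neq j$, then $f_t$ preserves the coordinatewise order.
\end{corollary}

No convexity constant appears in \eqref{eq:sub}, so it remains informative when that constant degenerates. In the next example $\kappa=L^{-2}$, and Proposition~\ref{prop:dan} bounds each entry of $Df_1$ only by $L$.

\begin{corollary}\label{cor:lattice}
Index the coordinates by the torus $(\Z/L\Z)^n$, with $n\ge2$ and $L\ge3$. Let $U\in C^2(\R)$ be even with $0<c_-\le U''\le c_+$, let $\mu_0$ be the standard Gaussian, and let
\[
V_1(y)=\sum_{\text{edges }\{i,j\}}U(y_i-y_j)+\frac{|y|^2}{2L^2}+\mathrm{const}.
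\]
There is $C=C(n,c_-,c_+)$ such that for all $L$, all seeds $x$ and all sites $i,j$,
\[
C^{-1}(1+\operatorname{dist}(i,j))^{1-n}\le\partial_jf_1^{(i)}(x)\le C\,(1+\operatorname{dist}(i,j))^{1-n}.
\]
\end{corollary}

Section~\ref{sec:nongauss} extends Part 3 to non-Gaussian product bases, in weighted sup norms. Since Propositions~\ref{prop:caff} and~\ref{prop:dan} agree at $t=1$, one might expect Caffarelli's theorem to extend to other norms too. It does not, even up to a constant factor.

\begin{theorem}\label{thm:ot}
Let $T$ denote the optimal transport map from $\gamma_d$ to $e^{-V}$.
\begin{enumerate}
\item There is $c>0$ such that for every $d\ge4$, some smooth $V$ with bounded Hessian is $1$-accretive for a weighted sup norm in which $T$ has Lipschitz constant at least $e^{cd}$.
\item For every $L$ there are a dimension $d$ and a smooth $V$ with bounded Hessian which is $1$-accretive for $\ell^\infty$, such that $T$ is not $L$-Lipschitz on $\ell^\infty$.
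\end{enumerate}
In both cases $f_1$ is $1$-Lipschitz in the same norm, by Theorem~\ref{thm:main}.
\end{theorem}

Our analysis of the flow starts by removing the schedule. Put $\tau_t=\beta_t/\alpha_t$, and for $\tau\ge0$ define
\[
m_\tau(z)=\E[X_1\mid X_0+\tau X_1=z],\qquad\partial_\tau g_\tau=m_\tau\circ g_\tau,\qquad g_0=\mathrm{id}.
\]
Substitution in Definition~\ref{def:si} and the chain rule give, for $t<1$,
\begin{equation}\label{eq:reduce}
v_t(x)=\frac{\dot\alpha_t}{\alpha_t}\,x+\alpha_t\dot\tau_t\,m_{\tau_t}(x/\alpha_t),\qquad f_t=\alpha_t\,g_{\tau_t},
\end{equation}
whether or not $\tau_t$ is monotone. We will express $Dm_\tau$ as a Laplace transform of elements of $\cC_s$, and then sum the series for $Dg_\tau$ before making any estimate.

\section{Related Work}

\subsection{Dynamical Sampling Methods}

For a Gaussian base, $f_1$ is the probability flow map of a diffusion model, which is also the heat flow map of Kim and Milman \cite{KM}. They proved the Euclidean contraction property of $f_1$. Further bounds appear in \cite{MS,Dai}, and general schedules are treated in \cite{GHJ,Daniels}. Other work weakens the assumption on the target, to log-Lipschitz perturbations \cite{FMS,BP,CE} and most recently to log-H\"older perturbations \cite{Steph}. These are all Euclidean estimates, obtained by integrating a bound on the largest eigenvalue of $Dv_t$. Theorem~\ref{thm:main} keeps the class of targets of \cite{Daniels} and strengthens the conclusion.

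\subsection{Covariance and Score Estimates}

The matrix $Dm_\tau$ is a multiple of a conditional covariance, and our Lemma~\ref{lem:hs} is the covariance representation of Helffer and Sj\"ostrand \cite{HS}. Its combination with parabolic estimates for gradient fields goes back to \cite{NS,GOS}. Entrywise covariance bounds by the inverse of a comparison matrix appear in \cite{Menz}, and spatial decay of the derivatives of the score was studied in \cite{GLMRT}. These results concern one measure, or one noise level, at a time. The new step in Theorem~\ref{thm:main} is that the representations at all noise levels multiply out to a single average, with a weight $\nu_t$ that does not depend on the target. The scalar identities behind this are classical in the theory of subordination \cite{SSV}.

\subsection{Lipschitz Transport}

Transport maps for lattice field theories were constructed in \cite{Shenfeld,BBD}, with bounds in Hilbert norms. For optimal transport, Caffarelli's theorem has anisotropic versions \cite{CP,GS} and extensions to Lipschitz perturbations \cite{Gwozdz}. The closest non-Euclidean result we know is that of Gozlan and Sylvestre \cite{GS}, which includes $p$-norms. They bound the modulus of smoothness of the transport potential, which controls $T$ from a norm to its \emph{dual}. We use the same norm on both sides, and Theorem~\ref{thm:ot} shows that the corresponding statement for $T$ is false. It was known that heat flow maps can differ from optimal ones \cite{Tanana}. We are not aware of an earlier separation of the two in non-Euclidean norms.

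\section{Proof of Theorem~\ref{thm:main}}

Fix $\kappa_*>0$ with $\nabla^2V_1\succcurlyeq\kappa_*I_d$. The elements of $\cC_s$ have Euclidean operator norm at most $e^{-\kappa_*s}$, and $\cC_r\,\cC_s\subset\cC_{r+s}$.

\begin{lemma}[Helffer--Sj\"ostrand representation]\label{lem:hs}
There are matrices $P_r(\tau,z)\in\cC_r$, jointly measurable in $(r,\tau,z)$, such that
\[
Dm_\tau(z)=\int_0^\infty\tau e^{-\tau^2r}P_r(\tau,z)\,dr .
\]
\end{lemma}

\begin{proof}
We include a proof because $\nabla^2V_1$ may be unbounded. The law of $X_1$ given $X_0+\tau X_1=z$ is the invariant measure of
\[
dY_r=\big(-\nabla V_1(Y_r)-\tau^2Y_r+\tau z\big)\,dr+\sqrt2\,dB_r .
\]
The drift is locally Lipschitz and strongly dissipative. Hence, for a two-sided Brownian motion $B$, the solutions started from $0$ at time $-n$ converge as $n\to\infty$ to a stationary solution $(Y^z_r)_{r\in\R}$. It depends measurably on $(\tau,z)$, and $\E Y_0^z=m_\tau(z)$.

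Using the same $B$ for $z$ and $z+h$, the difference $\Delta=Y^{z+h}-Y^z$ solves
\[
\dot\Delta_r=-(H^h_r+\tau^2)\Delta_r+\tau h,\qquad H_r^h=\int_0^1\nabla^2V_1(Y^z_r+u\Delta_r)\,du .
\]
It satisfies $|\Delta_r|\le\tau|h|/\kappa_*$, since this holds for the solutions started at time $-n$. Let $\Phi^h_r$ be the propagator of $\dot\xi=-H^h\xi$ from time $-r$ to time $0$. Its Euclidean operator norm is at most $e^{-\kappa_*r}$, and variation of constants gives
\[
m_\tau(z+h)-m_\tau(z)=\E\Delta_0=\int_0^\infty\tau e^{-\tau^2r}\,\E[\Phi_r^h]\,h\,dr .
\]
As $h\to0$ we have $\Phi^h_r\to\Phi^0_r$ pathwise, by continuity of $\nabla^2V_1$. Dominated convergence gives the formula with $P_r=\E\Phi_r^0$. Approximating the continuous path $Y^z$ by step functions shows that $\Phi_r^0\in\cC_r$, and so $P_r\in\cC_r$.
\end{proof}

In particular $m_\tau$ is $\tau/(\kappa_*+\tau^2)$-Lipschitz for $|\cdot|$. By Lemma~\ref{lem:flow}, each $f_t$ is well defined and $C^1$, and $Df_t\to Df_1$ as $t\uparrow1$.

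\medskip\noindent\emph{Part 1 for $t<1$.}
Fix $x$, and put $\tau=\tau_t$ and $P_{u,r}=P_r(u,g_u(x))$. We iterate the linear equation $\partial_uDg_u=Dm_u(g_u)\,Dg_u$ and insert Lemma~\ref{lem:hs}:
\begin{equation}\label{eq:dyson}
Dg_\tau(x)=\sum_{n\ge0}\ \int_{\tau>u_1>\dots>u_n>0}\ \int_{(0,\infty)^n}P_{u_1,r_1}\cdots P_{u_n,r_n}\prod_{i=1}^nu_ie^{-u_i^2r_i}\,dr_i\,du_i .
\end{equation}
Write this as $\int\Pi\,d\Omega$. Here $\Pi$ is the matrix product, and $\Omega$ is the displayed positive measure on finite sequences $(u_i,r_i)$, with a unit mass on the empty sequence. Set $S=\sum_ir_i$, so that $\Pi\in\cC_S$. For $\theta>0$,
\begin{equation}\label{eq:laplace}
\int e^{-\theta S}\,d\Omega=\sum_{n\ge0}\frac1{n!}\Big(\int_0^\tau\frac{u\,du}{u^2+\theta}\Big)^n=\sqrt{1+\tau^2/\theta}.
\end{equation}
The case $\theta=\kappa_*$ shows that \eqref{eq:dyson} converges absolutely. Comparison with \eqref{eq:nu} shows that the image of $\alpha_t\Omega$ under $S$ is $\nu_t$.

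Disintegrate the finite measure $e^{-S}\Omega$ with respect to $S$, and let $M_s$ be the conditional mean of $\Pi$ given $S=s$. Then $M_s\in\cC_s$, because $\cC_s$ is closed and convex, and $\alpha_t\int\Pi\,d\Omega=\int M_s\,\nu_t(ds)$. By \eqref{eq:reduce} this is \eqref{eq:sub}. On any exceptional null set of values of $s$ we may take $M_s=e^{-s\nabla^2V_1(0)}$.

\medskip\noindent\emph{Part 1 for $t=1$.}
The substitution $\xi=\tau^2\sin^2\phi$ verifies that
\[
\sqrt{1+\tau^2/\theta}=1+\frac1\pi\int_0^{\tau^2}\frac{\sqrt{\tau^2/\xi-1}}{\theta+\xi}\,d\xi .
\]
It follows that
\begin{equation}\label{eq:nuexp}
\nu_t(ds)=\alpha_t\,\delta_0(ds)+\Big(\frac1\pi\int_0^\infty e^{-s\xi}\sqrt{(\beta_t^2/\xi-\alpha_t^2)_+}\,d\xi\Big)ds .
\end{equation}
By dominated convergence, $e^{-\kappa_*s}\nu_t\to e^{-\kappa_*s}\nu_1$ in total variation as $t\uparrow1$. Let $\mathcal S$ be the set of measurable families $M_s\in\cC_s$, and let $\mathcal J=\{\int M_s\,\nu_1(ds):M\in\mathcal S\}$. By the case $t<1$, the distance from $Df_t(x)$ to $\mathcal J$ tends to zero.

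The set $\mathcal S$ is closed, bounded and convex in $L^2(e^{\kappa_*s}\nu_1)$, so it is weakly compact. Integration against $\nu_1$ is a bounded linear map on this space. Hence $\mathcal J$ is closed, and it contains $Df_1(x)$.

\medskip\noindent\emph{Part 3.}
Accretivity gives $\|M\|\le e^{-\kappa s}$ for all $M\in\cC_s$. Take norms in \eqref{eq:sub} and use \eqref{eq:nu} with $\theta=\kappa$.

\medskip\noindent\emph{Part 2.}
The function $\Lambda$ is continuous, $\Lambda(A)\le\|A\|$, and $\Lambda(aI_d+bA)=a+b\Lambda(A)$ for $b\ge0$. By \eqref{eq:reduce}, at a time with $\dot\tau_t\ge0$ the stated inequality is equivalent to
\[
\dot\tau_t\,\Lambda(Dm_{\tau_t}(z))\le\dot\tau_t\,\frac{\tau_t}{\kappa+\tau_t^2}\qquad\text{for all }z.
\]
If $V_1$ is $\kappa$-accretive, this follows from Lemma~\ref{lem:hs}.

Conversely, since $\tau_t\to\infty$, there are times tending to $1$ at which $\dot\tau_t>0$. At such a time put $\eps=\tau_t^{-2}$ and $p_\eps=\mu_1*\cN(0,\eps I_d)$. Tweedie's formula reads
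\begin{equation}\label{eq:tweedie}
m_\tau(\tau y)=y+\eps\nabla\log p_\eps(y),\qquad\eps=\tau^{-2}.
\end{equation}
The inequality therefore says that $\Lambda(\nabla^2\log p_\eps)\le-\kappa/(1+\kappa\eps)$. The density $e^{-V_1}$ is bounded, positive and $C^2$, so $\log p_\eps\to-V_1$ in $C^2_{\rm loc}$ as $\eps\to0$. This gives $\Lambda(-\nabla^2V_1)\le-\kappa$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:entry}]
Read absolute values and inequalities entrywise, and let $H=\nabla^2V_1(y)$. For large $n$ we have $|I_d-rH/n|\le I_d-rK/n$. Taking $n$-th powers and limits gives $|e^{-rH}|\le e^{-rK}$, so $|M|\le e^{-sK}$ on $\cC_s$. Now apply \eqref{eq:sub}, \eqref{eq:nu} and the spectral theorem. For $\mu_1=\cN(0,K^{-1})$ we have $\cC_s=\{e^{-sK}\}$, which gives equality. Finally, if all Hessians have nonpositive off-diagonal entries, then $e^{-rH}\ge0$, and hence $Df_t\ge0$.
\end{proof}

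\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
We use the Nash--Aronson estimates \cite[Appendix B]{GOS}; see also \cite{DD}. Consider a continuous-time nearest-neighbour walk on $\Z^n$ with symmetric, time-dependent jump rates in $[c_-,c_+]$, and write $\bar s=\max(1,s)$. Its transition probabilities over a time interval of length $s$ satisfy
\[
p_s(i,j)\le C\bar s^{-n/2}e^{-|i-j|/(C\sqrt{\bar s})},\qquad\quad p_s(i,j)\ge C^{-1}\bar s^{-n/2}\ \ \text{if }|i-j|\le\sqrt s,
\]
where $C$ depends only on $n$ and $c_\pm$.

The matrix $\nabla^2V_1-L^{-2}I_d$ is a graph Laplacian with edge weights in $[c_-,c_+]$. Lifting to $\Z^n$, each product in the definition of $\cC_s$ has entries $e^{-s/L^2}\sum_{k\in\Z^n}p_s(i,j+Lk)$ for some such walk. The resulting upper and lower bounds pass to all of $\cC_s$.

Choose lifts of $i$ and $j$ at minimal Euclidean distance $r$, so that $r\le\sqrt n\,L$. For the lower bound, keep only $k=0$ and $(1+r)^2\le s\le2(1+r)^2$ in \eqref{eq:sub}. For the upper bound, note that $s/L^2+\rho/(2C\sqrt{\bar s})\ge c\,(\rho/L)^{2/3}-1$ for $\rho\ge0$. Since $n\ge2$, this gives
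\[
\int_0^\infty e^{-s/L^2}\,\bar s^{-n/2}e^{-\rho/(C\sqrt{\bar s})}\,\frac{ds}{\sqrt s}\le C'(1+\rho)^{1-n}e^{-c(\rho/L)^{2/3}} .
\]
Sum over $\rho=|i-j-Lk|$. The term $k=0$ is $O((1+r)^{1-n})$. The other terms have $\rho\ge L\|k\|_\infty/2$, so they add up to $O(L^{1-n})=O((1+r)^{1-n})$.
\end{proof}

It matters here that the series is summed first. Suppose one knows only that $\|M\|\le Ce^{-\kappa s}$ on $\cC_s$, with $C>1$. Then \eqref{eq:sub} gives $\|Df_1\|\le C/\sqrt\kappa$. Applying Gr\"onwall's lemma to the same information gives $\alpha_t(1+\tau_t^2/\kappa)^{C/2}$, which diverges as $t\uparrow1$.

\section{Non-Gaussian Endpoints}\label{sec:nongauss}

For endpoints with $\kappa_iI_d\preccurlyeq\nabla^2V_i\preccurlyeq\eta_iI_d$ and $\kappa_0\ge\kappa_1>0$, the Euclidean bound on $f_1$ stated in \cite{Daniels} is $(\eta_0/\kappa_1)^{\frac12\sqrt{\eta_0/\kappa_0}}$, whereas Caffarelli's constant is $(\eta_0/\kappa_1)^{1/2}$. For product bases and weighted sup norms there is no such loss. Moreover, neither $\kappa_0>0$ nor $\eta_1<\infty$ is needed, so the base may have exponential tails, as the logistic law does.

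\begin{theorem}\label{thm:nongauss}
Let $\mu_0=e^{-V_0}$ with $V_0(x)=\sum_iU_i(x_i)$, where $U_i\in C^2(\R)$ and $0\le U_i''\le\eta$. Let $\mu_1=e^{-V_1}$, where $V_1$ is $\kappa$-accretive for $\|\cdot\|_w$ and $\kappa>0$. Then for every schedule and every $t\in[0,1]$,
\[
\|f_t(x)-f_t(x')\|_w\le\sqrt{\alpha_t^2+\beta_t^2\,\eta/\kappa}\ \|x-x'\|_w .
\]
Equality holds for $\mu_0=\cN(0,\eta^{-1}I_d)$ and $\mu_1=\cN(0,\kappa^{-1}I_d)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flow} with $\theta=\kappa/\eta$, it is enough to show that $m_\tau$ is Lipschitz for $\|\cdot\|_w$ with constant $c=\eta\tau/(\kappa+\eta\tau^2)$. The law of $X_1$ given $X_0+\tau X_1=z$ is $\kappa$-log-concave, with Langevin dynamics
\[
dY^z_r=\big(-\nabla V_1(Y^z_r)+\tau\nabla V_0(z-\tau Y^z_r)\big)\,dr+\sqrt2\,dB_r,\qquad Y_0^z=0 .
\]
Thus $\E Y_r^z\to m_\tau(z)$ as $r\to\infty$. With a common Brownian motion, $\Delta=Y^{z+h}-Y^z$ is $C^1$ and solves
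\[
\dot\Delta=-H_r\Delta+\tau A_r(h-\tau\Delta),\qquad\Delta_0=0 .
\]
Here $H_r$ is an average of Hessians of $V_1$, so it satisfies \eqref{eq:dom}, and $A_r$ is diagonal with entries in $[0,\eta]$.

Suppose that $\|\Delta\|_w$ reaches a level $q>c\|h\|_w$, and consider the first time it does so. For some $i$ and some sign we then have $\pm\Delta^{(i)}=qw_i$ and $\pm\dot\Delta^{(i)}\ge0$. On the other hand,
\[
\pm\dot\Delta^{(i)}/w_i\le-\kappa q+\tau\eta\,(\|h\|_w-\tau q)_+<0,
\]
because the middle expression is strictly decreasing in $q$ and vanishes at $q=c\|h\|_w$. This contradiction shows that $\|\Delta_r\|_w\le c\|h\|_w$ for all $r$. Take expectations and let $r\to\infty$. For the two Gaussians, $m_\tau(z)=cz$, which gives equality.
\end{proof}

\section{Comparison with Optimal Transport}\label{sec:ot}

We now prove Theorem~\ref{thm:ot}. Write $T_V$ for the optimal map from the standard Gaussian to the probability measure proportional to $e^{-V}$, and $\Lip_w$ for the Lipschitz constant in $\|\cdot\|_w$.

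We use the following standard facts \cite{Villani}. For a target with finite second moment, the optimal coupling is unique and is induced by a map. This map is injective outside a null set if the target has a density. If targets converge in $W_2$, their optimal maps converge in $L^2(\gamma_d)$. If the targets are moreover $\kappa$-log-concave for a fixed $\kappa>0$, Proposition~\ref{prop:caff} makes this convergence locally uniform.

Call $U\in C^\infty(\R^3)$ \emph{attractive} if its Hessian is bounded, has nonpositive off-diagonal entries, and has all row sums at least $1/4$. Adding an increasing function to an attractive potential moves the measure down in the stochastic order \cite{Holley}. The optimal map can nevertheless move up.

\begin{proposition}\label{prop:order}
There are attractive potentials $U_0,U_1$ and a point $x^*\in\R^3$ such that $G=U_1-U_0$ is bounded, has bounded nonnegative partial derivatives, and
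\[
T^{(1)}_{U_1}(x^*)>T^{(1)}_{U_0}(x^*).
\]
\end{proposition}

The proof is in Appendix~\ref{app:order}. We turn this small defect into a block that amplifies its input by a fixed factor, and then connect such blocks in series.

\medskip\noindent\emph{Step 1: one block.}
Take a smooth nondecreasing $\phi:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\theta_0,\infty)$. With $\theta_0$ large we can arrange that $\sup\phi'\cdot\sup\partial_iG\le1/4$ for each $i$. For $z\in\R^3$ and $\mathbf1=(1,1,1)$, set
\[
W(z,\theta)=\big(U_0+\phi(\theta)G\big)(z-\theta\mathbf1)+\log\int e^{-U_0-\phi(\theta)G}.
\]
Then $W$ is smooth with bounded Hessian on $\R^4$. Each $W(\cdot,\theta)$ is attractive, and $e^{-W(\cdot,\theta)}$ is a probability density. If $r_i\ge1/4$ denotes the $i$-th row sum of $\nabla_z^2W$, then
\begin{equation}\label{eq:cross}
\partial_\theta\partial_{z_i}W=-r_i+\phi'\,\partial_iG\in[-r_i,0].
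\end{equation}
The map $S_\theta(x')=T_{W(\cdot,\theta)}(x')$ is jointly continuous in $(\theta,x')$. Since $S_0=T_{U_0}$ and $S_{\theta_0}=\theta_0\mathbf1+T_{U_1}$, the function $h(\theta)=S_\theta^{(1)}(x^*)$ satisfies
\[
h(\theta_0)-h(0)=\Gamma^2\theta_0\qquad\text{for some }\Gamma>1 .
\]

\medskip\noindent\emph{Step 2: attaching a block.}
For $L>0$, let $\mathsf P(d,L)$ be the following statement: there are weights $w$ and a smooth $V$ on $\R^d$ with bounded Hessian, satisfying \eqref{eq:dom} for some $\kappa>1$, such that $\Lip_w(T_V)>L$. We claim that
\begin{equation}\label{eq:induct}
\mathsf P(d,L)\ \Longrightarrow\ \mathsf P(d+3,\Gamma L).
\end{equation}
Put $T=T_V$, and choose $j,x,\bar x$ with
\[
\delta:=T^{(j)}(x)-T^{(j)}(\bar x)>Lw_j\|x-\bar x\|_w .
\]
Divide $[0,\theta_0]$ into $n$ equal intervals. Across one of them, $h$ increases by at least $\Gamma^2\theta_0/n$. Let $\theta(\cdot)$ be the increasing affine map taking $[T^{(j)}(\bar x),T^{(j)}(x)]$ onto that interval. Its slope is $\xi=\theta_0/(n\delta)$. For $\sigma>0$ define
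\[
V^\sigma(y,z)=V(y)+W\big(z/\sigma,\theta(y_j)\big),
\]
and give the three new coordinates the weight $\Gamma\sigma\xi w_j$.

By \eqref{eq:cross}, the left side of \eqref{eq:dom} in the $i$-th new row is at least $\sigma^{-2}r_i(1-1/\Gamma)$. In row $j$ it decreases by at most $C\xi^2$, with $C$ independent of $\sigma$ and $n$. The other rows do not change. Fix $n$ so large that $\kappa-C\xi^2>1$. Then $V^\sigma$ satisfies \eqref{eq:dom} with a constant greater than $1$ for all small $\sigma$.

\medskip\noindent\emph{Step 3: the limit $\sigma\to0$.}
We follow the argument by which Carlier, Galichon and Santambrogio \cite{CGS} obtain the Knothe map as a limit of optimal maps. Write $T_{V^\sigma}=(P_\sigma,\sigma Q_\sigma)$. Then $(P_\sigma,Q_\sigma)$ maximizes
\[
\E\langle X,Y\rangle+\sigma\,\E\langle X',Z\rangle
\]
over all couplings of $(X,X')\sim\gamma_{d+3}$ with $(Y,Z)$ of density proportional to $e^{-V(y)-W(z,\theta(y_j))}$. The continuous map
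\[
K(u,x')=(T(u),Q(u,x')),\qquad Q(u,x')=S_{\theta(T^{(j)}(u))}(x'),
\]
gives such a coupling, and it maximizes the first term. Consequently
\[
\E\langle X,P_\sigma\rangle\ge\E\langle X,T(X)\rangle-O(\sigma),\qquad\E\langle X',Q_\sigma\rangle\ge\E\langle X',Q\rangle .
\]
The marginals are fixed and have finite second moments, so both inequalities pass to any weak limit of the couplings. The first forces $Y=T(X)$. As $T$ is essentially injective, the conditional laws of $X'$ and $Z$ given $X$ are then $\gamma_3$ and $e^{-W(\cdot,\theta(Y_j))}$. The second inequality now forces $Z=Q(X,X')$. The limit coupling is thus induced by the map $K$. It follows that $Q_\sigma\to Q$ in probability, and almost everywhere along a subsequence.

Suppose that $T_{V^\sigma}$ were $\Gamma L$-Lipschitz in the new norm for all small $\sigma$. Then
\[
|Q_\sigma^{(1)}(u,x')-Q_\sigma^{(1)}(\bar u,x')|\le\Gamma^2L\,\xi w_j\|u-\bar u\|_w .
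\]
The same bound would hold for $Q$ almost everywhere, and so everywhere by continuity. But at $(u,\bar u,x')=(x,\bar x,x^*)$ the increment of $Q^{(1)}$ is at least
\[
\Gamma^2\theta_0/n=\Gamma^2\xi\delta>\Gamma^2L\,\xi w_j\|x-\bar x\|_w .
\]
This contradiction proves \eqref{eq:induct}.

One-dimensional Gaussians give $\mathsf P(1,\Gamma^{-1/2})$. Taking a product with $\cN(0,\frac12)$ shows that $\mathsf P(d,L)$ implies $\mathsf P(d+1,L)$. For $d\ge4$ we have $\lfloor(d-1)/3\rfloor-\frac12\ge d/12$, so $\mathsf P(d,\Gamma^{d/12})$ holds. This proves Part 1.

\medskip\noindent\emph{Step 4: removing the weights.}
Take $V$ and $w$ as in $\mathsf P(d,L)$. The inequalities $\kappa>1$ and $\Lip_w(T_V)>L$ are strict, and $H=\nabla^2V$ is bounded. We may therefore perturb and rescale $w$ so that each $w_i^2$ is an integer.

Let $E$ be the linear map which replaces $y_i$ by a block of $w_i^2$ copies of $y_i/w_i$. Then $|Ey|=|y|$ and $\|Ey\|_\infty=\|y\|_w$. With $N\ge\max_i\sup H_{ii}$, set
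\[
\hat V(u)=V(E^Tu)+\tfrac N2|u-EE^Tu|^2 .
\]
Within block $i$, the Hessian of $\hat V$ has off-diagonal entries $(H_{ii}-N)/w_i^2\le0$ and row sums $H_{ii}$. Between blocks $i$ and $j$ its entries are $H_{ij}/(w_iw_j)$. So \eqref{eq:dom} for $\hat V$ with unit weights is exactly \eqref{eq:dom} for $V$ with weights $w$.

Both the Gaussian and the new target split as products over the range of $E$ and its orthogonal complement. Hence $T_{\hat V}(Ex)=E\,T_V(x)$, and $T_{\hat V}$ is not $L$-Lipschitz on $\ell^\infty$. \qed

\section{Discussion}

Daniels \cite{Daniels} closes with the hope that stochastic interpolation can produce maps with stronger contraction properties than optimal transport, and suggests rotating interpolants as a way to lower the Euclidean constant. Theorems~\ref{thm:main} and~\ref{thm:ot} establish an advantage of a different kind, which the standard interpolant already has. It inherits every norm contracted by the gradient flow of the target potential, while the optimal map can violate the resulting bound by an exponential factor.

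Our results have some limits. The constant $c$ in Theorem~\ref{thm:ot} is not quantified. For the unweighted sup norm we do not know how the worst Lipschitz constant of $T$ grows; it is unbounded, and at most $\sqrt d$ by Proposition~\ref{prop:caff}. Theorem~\ref{thm:nongauss} makes no claim about the Euclidean norm for non-Gaussian bases. It would also be interesting to find a version of \eqref{eq:sub} for targets that are not log-concave, where the sets $\cC_s$ no longer decay and the law of the Langevin paths would have to be used.

\appendix

\section{Additional Lemmas}

\begin{lemma}\label{lem:flow}
Let $\mu_i=e^{-V_i}$ with $V_i\in C^2(\R^d)$, where $V_0$ is convex with bounded Hessian and $V_1$ is strongly convex. Suppose that, for some norm and some $\theta>0$, each $m_\tau$ is $\tau/(\theta+\tau^2)$-Lipschitz. Then $f_t$ exists for $t\in[0,1]$ and is $\sqrt{\alpha_t^2+\beta_t^2/\theta}$-Lipschitz in that norm, and $(f_1)_\#\mu_0=\mu_1$. If $\mu_0=\gamma_d$, then each $f_t$ is $C^1$ and $Df_t\to Df_1$ locally uniformly as $t\uparrow1$.
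\end{lemma}

\begin{proof}
The density $\mu_0$ decays exponentially and $\nabla V_0$ grows at most linearly, so $\mu_0$ and $\nabla\mu_0$ are bounded. Hence
\[
m_\tau(z)=\frac{\int y\,\mu_0(z-\tau y)\,\mu_1(dy)}{\int\mu_0(z-\tau y)\,\mu_1(dy)}
\]
is $C^1$ on $[0,\infty)\times\R^d$. By the Lipschitz assumption, $g_\tau$ exists for all $\tau$ and is $C^1$. Gr\"onwall's lemma gives $\Lip(g_\tau)\le\sqrt{1+\tau^2/\theta}$, which by \eqref{eq:reduce} is the claim for $t<1$.

The law of $Z_\tau=X_0+\tau X_1$ solves the continuity equation with the Lipschitz field $m_\tau$, so it equals $(g_\tau)_\#\mu_0$. Therefore
\[
\partial_\tau(g_\tau/\tau)=-\tau^{-2}\,\E[X_0\mid Z_\tau=g_\tau]
\]
has $L^1(\mu_0)$ norm at most $\tau^{-2}\E|X_0|$. It follows that $g_\tau/\tau$ converges in $L^1(\mu_0)$ as $\tau\to\infty$. These maps are uniformly Lipschitz for $\tau\ge1$, so they converge locally uniformly. The limit is $f_1$, and it pushes $\mu_0$ to $\mu_1$.

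If $\mu_0=\gamma_d$, put $\eps=\tau^{-2}$ and $F_\eps=g_\tau/\tau$. By \eqref{eq:tweedie}, $\partial_\eps F_\eps=-\frac12\nabla\log p_\eps(F_\eps)$, and so
\[
\partial_\eps DF_\eps=-\tfrac12\nabla^2\log p_\eps(F_\eps)\,DF_\eps .
\]
As $\eps\to0$ we have $\log p_\eps\to-V_1$ in $C^2_{\rm loc}$ and $F_\eps\to f_1$ locally uniformly. The coefficient of this linear equation is thus bounded near $\eps=0$, locally uniformly in $x$. Hence $DF_\eps$ converges locally uniformly, which proves the last assertion.
\end{proof}

The next lemma supplies the one-dimensional profiles used in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:profiles}
There are constants $k_1,k_3\ge1$ and smooth functions $q\ge\frac12$, $a$, $b$, $c$ on $\R$, each constant outside a compact set, with the following properties. If $p''=q$ and $p(0)=p'(0)=0$, then $(\frac12p'^2-\log q)''\ge\frac12$ and
\begin{align*}
E_a&:=k_1a+(p'a-a'/q)'\ge1,\\
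E_b&:=2k_3b+(p'b-b'/q)'\ge0,\\
E_c&:=(k_1+2k_3)c+p'c'-c''/q+ab+a'b'/q^2\le0
\end{align*}
on $\R$, while $q(0)c(0)>a(0)b(0)$.
\end{lemma}

\begin{proof}
Let $I=[-1,1]$ and $J=(\frac13,\frac23)$. Choose a smooth $z$, constant outside a compact set, with $z<-1$ outside $(-1,1)$, $z(0)>1$, and $z'>0$ on $I\setminus J$. Let $q=1+\delta q_0$, where $q_0\in C_c^\infty(\R)$ has $q_0'<0$ on $I$. For small $\delta>0$ we have $q\ge\frac12$ and $(\frac12p'^2-\log q)''\ge\frac12$, and the inequality
\begin{equation}\label{eq:z}
z'-\frac{q'}{4q}(z+a)>0
\end{equation}
holds on $I\setminus J$ for every $a\ge0$. Choose a smooth $a\ge1$, equal to $1$ outside $(0,1)$, and so large on $J$ that \eqref{eq:z} holds on all of $I$. Then choose $k_1\geq1$ so large that $E_a\ge1$.

Take $\vartheta\in C_c^\infty(\R)$ with $\vartheta'=\sqrt q$ on $I$ and $|\vartheta'|<\sqrt q$ elsewhere. Since $\vartheta'\ne0$ on $I$, we can find $\omega\in C_c^\infty(\R)$ such that
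\[
\zeta:=p'\vartheta'-\frac{2\vartheta'\omega'+\vartheta''}q\qquad\text{equals}\qquad-\frac{3q'\vartheta'}{2q^2}\quad\text{on }I .
\]
Put $h=(z+a)/(2q)$, which is negative off $I$. For a large parameter $n$ set
\[
2k_3=n^2,\qquad b=e^{n\vartheta+\omega},\qquad c=hb .
\]
Differentiating, we find that uniformly on $\R$,
\begin{align*}
E_b/b&=n^2\Big(1-\frac{\vartheta'^2}q\Big)+n\Big(\zeta+\frac{q'\vartheta'}{q^2}\Big)+O(1),\\
-E_c/b&=-n^2h\Big(1-\frac{\vartheta'^2}q\Big)+n\Big(\frac{2h'\vartheta'}q-h\zeta-\frac{a'\vartheta'}{q^2}\Big)+O(1).
\end{align*}
In each line the coefficient of $n^2$ is nonnegative, and it is bounded away from zero outside any neighbourhood of $I$. The coefficients of $n$ are bounded. On $I$ they equal
\[
-\frac{q'\vartheta'}{2q^2}>0\qquad\text{and}\qquad
\frac{\vartheta'}{q^2}\Big(2qh'+\frac32q'h-a'\Big)=\frac{\vartheta'}{q^2}\Big(z'-\frac{q'}{4q}(z+a)\Big)>0,
\]
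so they are bounded below by a positive constant on a neighbourhood of $I$. Both lines are therefore positive for large $n$. Finally, at $0$ we have $qc/b=(z(0)+1)/2>1=a$.
\end{proof}

\section{Optimal transport for ordered targets}\label{app:order}

We prove Proposition~\ref{prop:order} by prescribing the inverse transport maps and reading off the targets from the change of variables formula.

Take the objects of Lemma~\ref{lem:profiles}, and let $A,B$ be the primitives of $a,b$ that vanish at $0$. All of these one-variable functions are evaluated at $y_2$. Fix constants $N_2$ and then $N_1$ such that
\[
N_2q-2b/k_3\ge1,\qquad k_1N_1-N_2a+2c/k_3\ge1\qquad\text{on }\R.
\]
For small $\eps>0$ let $R=\log(1/\eps)$, $Q=[-R,R]^3$ and $Q'=[-R-2,R+2]^3$. Define
\begin{align*}
\psi_0(y)&=\tfrac{k_1}2y_1^2+p+\tfrac{k_3}2y_3^2-\eps y_1A-\eps^2y_3(y_1+y_2),\\
\varphi(y)&=y_3^2(B-\eps y_1c)+\eps N_1y_1+N_2y_2+R^3y_3,\qquad\psi_1=\psi_0+\eps^3\varphi .
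\end{align*}
We write $\tO(\eps^l)$ for a quantity bounded by $C\eps^lR^C$, with $C$ independent of $\eps$. For functions of $y$, the bound is on $Q'$ and includes derivatives up to order two. The remainders below have this form because all derivatives of the profiles grow at most polynomially.

On $Q'$ we have $\nabla^2\psi_j=\operatorname{diag}(k_1,q,k_3)+\tO(\eps)\succcurlyeq\frac14I_3$ for $j=0,1$, and
\begin{equation}\label{eq:inv}
(\nabla^2\psi_0)^{-1}=\begin{pmatrix}1/k_1&\eps a/(k_1q)&0\\ \eps a/(k_1q)&1/q+\eps y_1a'/q^2&0\\0&0&1/k_3\end{pmatrix}+\tO(\eps^2).
\end{equation}
Set $\bar U_j=\frac12|\nabla\psi_j|^2-\log\det\nabla^2\psi_j$ on $Q'$.

\medskip\noindent\emph{Step 1: sign conditions.}
Expanding, and noting that $\nabla^2\psi_0$ does not depend on $y_3$, we obtain
\begin{align*}
\bar U_0&=\mathrm{const}+\tfrac{k_1^2}2y_1^2+\big(\tfrac12p'^2-\log q\big)+\tfrac{k_3^2}2y_3^2-\eps y_1\big(k_1A+p'a-a'/q\big)+\tO(\eps^2),\\
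\partial_3\bar U_0&=k_3^2y_3-\eps^2\big((k_1+k_3)y_1+p'+k_3y_2\big)+\tO(\eps^3).
\end{align*}
Also $\bar U_1-\bar U_0=\tO(\eps^3)$. For both values of $j$ it follows that
\begin{gather*}
\partial_{12}\bar U_j=-\eps E_a+\tO(\eps^2),\\
\partial_{13}\bar U_j=-\eps^2(k_1+k_3)+\tO(\eps^3),\qquad\partial_{23}\bar U_j=-\eps^2(q+k_3)+\tO(\eps^3).
\end{gather*}
For small $\eps$, both Hessians thus have negative off-diagonal entries and row sums at least $1/4$ on $Q'$.

Next, by \eqref{eq:inv},
\begin{align*}
\eps^{-3}(\bar U_1-\bar U_0)&=\langle\nabla\psi_0,\nabla\varphi\rangle-\operatorname{tr}\big((\nabla^2\psi_0)^{-1}\nabla^2\varphi\big)+\tO(\eps^3)\\
&=y_3^2\big(2k_3B+p'b-b'/q\big)+N_2p'-2B/k_3+k_3R^3y_3\\
&\qquad+\eps y_1\big(-y_3^2E_c+k_1N_1-N_2a+2c/k_3\big)+\tO(\eps^2).
\end{align*}
The $y_1$-derivative is at least $\eps+\tO(\eps^2)$, since $E_c\le0$. The $y_2$-derivative is at least $1+\tO(\eps)$, since $E_b\ge0$. The $y_3$-derivative is $k_3R^3+O(R^2)$. So $\bar U_1-\bar U_0$ is increasing in each coordinate on $Q'$.

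\medskip\noindent\emph{Step 2: approximating the optimal maps.}
Let $\rho_j$ be the probability measure proportional to $e^{-\bar U_j}\mathbf1_Q$, and let $T_j$ be the optimal map from $\gamma_3$ to $\rho_j$. Let $S_j(x)$ be the minimizer of $\psi_j(y)-\langle x,y\rangle$ over $y\in Q$. We compare $T_j$ with $S_j$ by a standard strong convexity argument, as in \cite{Gigli}.

Since $|\nabla\psi_j(0)|\le1$, we have $|S_j(x)|\le4(|x|+1)$. Hence $O_j=\nabla\psi_j(\operatorname{int}Q)$ contains the ball $\{|x|<R/4-1\}$. On $O_j$ the map $S_j$ is the inverse of $\nabla\psi_j$. By the change of variables formula, it sends $\gamma_3$ conditioned on $O_j$ to $\rho_j$.

For $y\in Q$, the function $D(x,y)=\psi_j(y)-\psi_j(S_j(x))-\langle x,y-S_j(x)\rangle$ satisfies
\[
\tfrac18|y-S_j(x)|^2\le D(x,y)\le CR^2(1+|x|).
\]
It differs from $-\langle x,y\rangle$ by a function of $x$ plus a function of $y$. Therefore $T_j$ minimizes $\E D(X,Y)$ over couplings of $\gamma_3$ and $\rho_j$. As a competitor, take $Y=S_j(X)$ if $X\in O_j$, and an independent sample of $\rho_j$ otherwise. This gives
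\begin{equation}\label{eq:stab}
\|T_j-S_j\|^2_{L^2(\gamma_3)}\le CR^2\,\E\big[(1+|X|)\mathbf1_{|X|\ge R/4-1}\big]\le C'e^{-R^2/C'},
\end{equation}
which is smaller than any power of $\eps$.

\medskip\noindent\emph{Step 3: the first coordinate moves up.}
Let
\[
\Xi(y)=y_3^2\,(c-ab/q)-N_1-N_2a/q .
\]
This function does not depend on $\eps$. As $q(0)c(0)>a(0)b(0)$, it is positive at $(0,0,y_3^*)$ for some large $y_3^*$. As $\eps\to0$, the map $S_0$ converges locally uniformly to $x\mapsto(x_1/k_1,(p')^{-1}(x_2),x_3/k_3)$. So there is a fixed ball $\mathcal B$ about $(0,0,k_3y_3^*)$ on which $\Xi(S_0)\ge1/C$ for all small $\eps$.

On $\mathcal B$ we have $\nabla\psi_0(S_1)+\eps^3\nabla\varphi(S_1)=\nabla\psi_0(S_0)$. Strong convexity gives $|S_1-S_0|=\tO(\eps^3)$, and Taylor's formula then gives
\[
S_1-S_0=-\eps^3\big[(\nabla^2\psi_0)^{-1}\nabla\varphi\big](S_0)+\tO(\eps^6).
\]
We have $\partial_1\varphi=\eps(N_1-y_3^2c)$ and $\partial_2\varphi=y_3^2b+N_2+\tO(\eps)$. The first row of \eqref{eq:inv} therefore yields
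\[
S_1^{(1)}-S_0^{(1)}=\frac{\eps^4}{k_1}\,\Xi(S_0)+\tO(\eps^5)\qquad\text{on }\mathcal B .
\]
Together with \eqref{eq:stab}, this allows us to fix $\eps$ so small that Step 1 applies and
\begin{equation}\label{eq:up}
\int_{\mathcal B}\big(T_1^{(1)}-T_0^{(1)}\big)\,d\gamma_3>0 .
\end{equation}

\medskip\noindent\emph{Step 4: extension to $\R^3$.}
Let $\pi:\R\to[-R-2,R+2]$ be smooth and equal to the identity on $[-R-1,R+1]$, with $0\le\pi'\le1$ and $\pi'$ compactly supported. Let $\chi\ge0$ be smooth and convex, vanishing exactly on $[-R,R]$, with $\chi''$ bounded and $\chi''\ge1$ outside $[-R-1,R+1]$. Put
\[
U_j(y)=\bar U_j\big(\pi(y_1),\pi(y_2),\pi(y_3)\big)+N\sum_{i=1}^3\chi(y_i).
\]
The Hessian of $U_j$ is bounded and has nonpositive off-diagonal entries. If $|y_i|\le R+1$, its $i$-th row sum is at least the corresponding row sum for $\bar U_j$. Otherwise it is at least $N-C$, with $C$ independent of $N$. So $U_0$ and $U_1$ are attractive for large $N$. By Step 1, $G=U_1-U_0$ is bounded and has bounded nonnegative partial derivatives.

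As $N\to\infty$, the probability measure proportional to $e^{-U_j}$ converges to $\rho_j$ in $W_2$, by dominated convergence. Hence \eqref{eq:up} holds with $T_{U_j}$ in place of $T_j$ for large $N$. Some point $x^*\in\mathcal B$ then satisfies $T_{U_1}^{(1)}(x^*)>T_{U_0}^{(1)}(x^*)$. \qed

\end{document}
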